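\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qb}{\hat q_{\mathrm{bulk}}}
\newcommand{\qt}{\hat q_{\mathrm{tail}}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\Quad}{Quadrature}

\title{A short proof that post-stratified importance sampling is consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-stratified importance sampling (PIS) estimates an expectation by integrating a fitted regression curve against a fitted density of the importance ratio. Yao and Tikhonov proved it consistent when the curve comes from a Gaussian process and the density from a Pareto-tailed Dirichlet process mixture with a data-dependent threshold. Their proof passes through uniform convergence of the curve and $L_1$ convergence of the density. We give an elementary proof that needs neither. One second-moment calculation controls the regression. For the density, we condition on a small fraction of the weights, which fixes the threshold, and apply Hoeffding's bound to a single average. No entropy bound, uniform law of large numbers, or earlier consistency theorem is used. The proof gives the full theorem and shows that its tail condition, its smoothness condition on the density, and its Gaussian noise assumption are unnecessary.

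\medskip
\noindent\textbf{Keywords}: Dirichlet process mixture, Gaussian process regression, importance sampling, posterior consistency, poststratification
\end{abstract}

\section{Introduction}

\paragraph{The task of post-stratified importance sampling.}
Let $p$ and $q$ be positive probability densities on $\R^d$. We wish to estimate $\mu=\E_p[h(\theta)]$ from independent draws $\theta_1,\dots,\theta_S\sim q$. Write $W=p(\theta)/q(\theta)$ for the importance ratio, $q_w$ for its density under $q$, and $m(w)=\E_p[h(\theta)\mid W=w]$. If $\E_p|h(\theta)|<\infty$, a change of measure and dominated convergence give
\begin{equation}\label{eq:muT}
\mu_T:=\int_0^T w\,m(w)\,q_w(w)\,dw=\E_p\bigl[h(\theta)\one\{W\le T\}\bigr]\longrightarrow\mu
\qquad\text{as }T\to\infty.
\end{equation}
The PIS estimator of \citet{yao} replaces $m$ and $q_w$ in this integral by fitted functions $\hat m$ and $\hat q_w$, and evaluates it by quadrature. Their main theoretical result, Theorem~5, is that PIS is consistent for their recommended fits: a Gaussian process (GP) for $m$, and a Dirichlet process mixture with a Pareto tail for $q_w$.

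\paragraph{Why consistency is not routine.}
The mixture is fitted only to the weights up to a high order statistic $w_0$, and both its kernel and its prior are truncated at $w_0$. The model therefore changes with the data. The weights may also have infinite variance, while the components are normal with bounded scales. The classical theorem of \citet{schwartz}, which asks for a fixed prior with the truth in its Kullback--Leibler support, does not apply as it stands.

\citet{yao} instead prove $L_1$ consistency directly. They bound the posterior of the component precisions by stochastic domination and deduce a bound on the variation of the mixture. Bracketing then gives a uniform law of large numbers, which they use to compare likelihoods uniformly over mixtures. For the regression they invoke the uniform consistency theorem of \citet{koepernik}.

\paragraph{Proposed proof: Outline.}
We split the error on a fixed interval as
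\begin{equation}\label{eq:split}
\int_0^T w\,\hat m\,\hat q_w\,dw-\mu_T
=\int_0^T w\,(\hat m-m)\,\hat q_w\,dw+\int_0^T w\,m\,(\hat q_w-q_w)\,dw .
\end{equation}
The original proof uses the other split, in which the density error is multiplied by the random function $\hat m$. That choice leads to the two strong norms. With \eqref{eq:split} much less is needed.
\begin{enumerate}
\item \textbf{Conditional mean via a second moment.} Below the threshold, $\hat q_w$ depends on the weights alone. Given the weights, the first term is thus controlled by the pointwise mean squared error of $\hat m$. We bound this by comparing the GP with a local average.
\item \textbf{Marginal law via conditioning.} The second term tests $\hat q_w$ against one fixed bounded function. We condition on a small fraction of the weights, including all the large ones, and absorb them into the prior. If the remaining weights came from the resulting Bayesian model, Hoeffding's bound would finish the proof. Their true joint density is at most the model's times a factor whose exponential growth rate is as small as we like, so the bound survives.
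\item \textbf{Aggregation via a diagonal choice.} We let $T$ grow slowly and refine the grid.
\end{enumerate}

\subsection{Probabilistic background}
Besides basic measure theory, the law of large numbers, and the reproducing property of a kernel, we use two standard facts.

\begin{fact}[Stick breaking; \citealp{sethuraman}]\label{fact:stick}
Let $V_j\sim\operatorname{Beta}(1,\alpha)$ and $\xi_j\sim G_0$, $j\ge1$, all be independent, and put $\beta_j=V_j\prod_{i<j}(1-V_i)$. Then $G=\sum_j\beta_j\delta_{\xi_j}$ has law $\operatorname{DP}(\alpha G_0)$. In particular, for every $J$,
\[
G=\sum_{j\le J}\beta_j\delta_{\xi_j}+\Bigl(1-\sum_{j\le J}\beta_j\Bigr)G',
\]
where $G'\sim\operatorname{DP}(\alpha G_0)$ is independent of $(\beta_j,\xi_j)_{j\le J}$, and $(\beta_j)_{j\le J}$ has a positive density on $\{\beta_j>0,\ \sum_{j\le J}\beta_j<1\}$.
\end{fact}

\begin{fact}[\citealp{hoeffding}]\label{fact:hoeffding}
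If $|X|\le1$, then $\E\, e^{\lambda(X-\E X)}\le e^{\lambda^2/2}$ for all real $\lambda$.
\end{fact}

\section{The method}\label{sec:method}
We recall the estimator of \citet{yao}. The data are $w_s=p(\theta_s)/q(\theta_s)$ and $h_s=h(\theta_s)$ for $1\le s\le S$. Unless marked otherwise, probabilities refer to sampling from $q$.

\subsection{Conditional expectation}
Fix a prior $\operatorname{GP}(m_0,K)$ on $[0,\infty)$ and a noise variance $\sigma_0^2>0$. With $\mathbf K=(K(w_s,w_{s'}))_{s,s'}$ and $\mathbf k(w)=(K(w,w_s))_s$, the posterior mean is
\begin{equation}\label{eq:gp}
\hat m(w)=m_0(w)+\sum_{s=1}^S a_s(w)\bigl(h_s-m_0(w_s)\bigr),
\qquad a(w)=(\mathbf K+\sigma_0^2I)^{-1}\mathbf k(w).
\end{equation}
We write $\mathcal H_K$ for the reproducing kernel Hilbert space of $K$.

\subsection{Marginal density}
For $\xi=(\nu,\sigma)$, let $\phi_\xi$ be the normal density with mean $\nu$ and standard deviation $\sigma$. For a threshold $b>0$, let $\phi^b_\xi$ be this density conditioned on $[0,b]$. The base measure $G_{0,b}$ makes $\nu$ and $\sigma$ independent, with
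\[
\nu\sim\operatorname{normal}(\mu_0,s_\mu)\mid 0\le\nu\le b,
\qquad
\sigma^2\sim\operatorname{InvGamma}(a_\sigma,b_\sigma)\mid \sigma^2\le\overline\sigma^2 .
\]
The prior is $\Pi_b=\operatorname{DP}(\alpha G_{0,b})$, where $\mu_0\in\R$ and $\alpha,s_\mu,a_\sigma,b_\sigma,\overline\sigma>0$ are fixed. The mixture density, and the marginal likelihood of a finite list $z$ of points in $[0,b]$, are
\[
f_G(w)=\int\phi_\xi^b(w)\,G(d\xi),
\qquad
\Lambda_b(z)=\int\prod_i f_G(z_i)\,\Pi_b(dG).
\]

Fix $c>0$. For $S>c^2$, put $M=\lfloor c\sqrt S\rfloor$, $w_0=w_{(S-M)}$, and $\pi=M/S$. The bulk sample is $z=(w_{(1)},\dots,w_{(S-M)})$, and the fitted density is
\begin{equation}\label{eq:qhat}
\hat q_w=(1-\pi)\,\qb+\pi\,\qt,
\qquad
\qb(w)=\frac{\Lambda_{w_0}(z,w)}{\Lambda_{w_0}(z)}\quad(0\le w\le w_0).
\end{equation}
Thus $\qb$ is the posterior mean of $f_G$ at $b=w_0$, and it vanishes beyond $w_0$. In PIS, $\qt$ is a fitted generalized Pareto density on $(w_0,\infty)$. Here it may be any data-dependent density on that interval.

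\subsection{Numerical integration}
Let $\Quad_L[F;[0,T]]$ be the trapezoidal rule for $F$ on $L$ equally spaced points of $[0,T]$. The estimator is
\[
\hat\mu_{T,L}=\Quad_L\bigl[w\,\hat m(w)\,\hat q_w(w);[0,T]\bigr].
\]

\section{Theoretical analysis}
All proofs are in Appendix~\ref{app}. For the fits of Section~\ref{sec:method} we make two assumptions.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item\label{a:density} \emph{Marginal density.} The law of $W$ has a density $q_w$ and support $[0,\infty)$.
\item\label{a:mean} \emph{Conditional mean.} The functions $m_0$ and $K$ are continuous, and $m-m_0\in\mathcal H_K$. The residuals $\varepsilon_s=h_s-m(w_s)$ satisfy $\E[\varepsilon_s\mid w_s]=0$ and $\E[\varepsilon_s^2\mid w_s]\le v$ for a constant $v<\infty$.
\end{enumerate}

\subsection{Properties of the two fits}

\paragraph{The conditional mean.}
In the following lemma the supremum is outside the expectation, so no maximal inequality is involved.

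\begin{lemma}[Mean squared error]\label{lem:gp}
Under \ref{a:density} and \ref{a:mean}, for every $T<\infty$,
\[
r_S(T):=\sup_{0\le w\le T}\E\bigl[(\hat m(w)-m(w))^2\mid w_{1:S}\bigr]\longrightarrow0\quad\text{almost surely}.
\]
\end{lemma}

\paragraph{The marginal density.}
The key inequality says that the mixture model, after seeing any $N$ points, still predicts typical weights nearly as well as $q_w$ does. Each of the $N$ points costs a fixed factor, however far out it lies.

\begin{lemma}[Predictive lower bound]\label{lem:lower}
Let $0<\eta<1/4$. There are $R<\infty$, $\kappa>0$, and a Borel set $A\subset[0,R]$ with $\Pr(W\in A)\ge1-\eta$, such that for all $b\ge R$, all $n,N\ge0$, and all $x\in A^n$ and $y\in[0,b]^N$,
\[
\frac{\Lambda_b(x,y)}{\Lambda_b(y)}\ge\kappa\,\eta^N(1-4\eta)^n\prod_{i=1}^n q_w(x_i).
\]
\end{lemma}

Together with Fact~\ref{fact:hoeffding}, it gives the convergence we need.

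\begin{lemma}[Convergence of fitted integrals]\label{lem:weak}
Under \ref{a:density}, $\int\psi\,\qb\,dw\pto\int\psi\,q_w\,dw$ for every bounded Borel function $\psi$.
\end{lemma}

\subsection{Consistency}

\paragraph{A general condition.}
It is enough to study exact integrals over fixed intervals.

\begin{lemma}[Choice of cutoff and grid]\label{lem:diag}
Let $F_S$ be random functions from $[0,\infty)$ to $\R^k$, and let $\ell_j\to\ell$ in $\R^k$. Suppose that for each integer $j\ge1$, $F_S$ is Riemann integrable on $[0,j]$ on an event of probability tending to one, and $\int_0^jF_S\pto\ell_j$. Then $\Quad_{L_S}[F_S;[0,T_S]]\pto\ell$ for some deterministic $T_S\uparrow\infty$ and integers $L_S\ge S$.
\end{lemma}

\paragraph{Consistency under the GP and mixture models.}
Inserting Lemmas~\ref{lem:gp} and~\ref{lem:weak} into \eqref{eq:split} gives the main result.

\begin{theorem}\label{thm:main}
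Suppose that $\E_p|h(\theta)|<\infty$ and that \ref{a:density} and \ref{a:mean} hold. For the fits \eqref{eq:gp} and \eqref{eq:qhat}, one can choose deterministic cutoffs $T_S\uparrow\infty$ and deterministic integers $L_S\ge S$ so that
\[
\hat\mu_{T_S,L_S}\pto\mu .
\]
\end{theorem}

Theorem~5 of \citet{yao} has the same estimator and the same conclusion. It assumes in addition that the residuals are $\operatorname{normal}(0,\sigma_0)$ and independent of the weights, that $K$ is nondegenerate and locally Lipschitz, that $q_w$ is continuous and positive, and that $wq_w(w)/\Pr(W>w)\to1/k_0$ with $0<k_0<1$. It is therefore a special case of Theorem~\ref{thm:main}, with $v=\sigma_0^2$.

\paragraph{Other fits and unnormalized densities.}
For completeness we record an extension that contains their Theorems~3 and~4. Its short argument is essentially theirs.

\begin{theorem}\label{thm:general}
Suppose that $\E_p|h(\theta)|<\infty$. The conclusion of Theorem~\ref{thm:main} holds for any fits that, for every $T<\infty$, are Riemann integrable on $[0,T]$ and satisfy
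\[
\sup_{[0,T]}|\hat m|=O_p(1),\qquad
\int_0^T|\hat m-m|\,q_w\,dw\pto0,\qquad
\int_0^T|\hat q_w-q_w|\,dw\pto0 .
\]
If $W$ is a ratio of unnormalized densities, then under these assumptions or those of Theorem~\ref{thm:main}, the conclusion holds for the self-normalized estimator $\hat\mu_{T,L}/\Quad_L[w\,\hat q_w(w);[0,T]]$.
\end{theorem}

\section{Discussion}

\subsection{Relation to other consistency proofs}

\paragraph{The original proof.}
We keep two ideas from \citet{yao}. One is the diagonal choice in Lemma~\ref{lem:diag}. The other is to place a good finite mixture on the first few sticks and keep an independent Dirichlet process as the remainder, as in the proof of Lemma~\ref{lem:lower}. They use this construction to improve the likelihood of every poorly fitting mixture at once, which requires their precision bound and uniform law of large numbers. We use it only to bound a ratio of marginal likelihoods, and that bound is deterministic. The split \eqref{eq:split} and the conditioning in Lemma~\ref{lem:weak} make this sufficient.

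\paragraph{Posterior consistency.}
Transferring an exponentially small probability from the Bayesian marginal law to the true law is an idea from the work of \citet{schwartz} and \citet{barron}. \citet{kleijn} develops it under the name remote contiguity. Treating the posterior from part of the sample as a new prior is also familiar: \citet[Section~5]{choi} do so to handle improper priors. For normal mixtures, \citet{ghosal} and \citet{tokdar} prove consistency by establishing Kullback--Leibler support. \citet{bariletto} obtain Hellinger consistency of location mixtures from such support without entropy calculations. These three papers concern a fixed prior.

\paragraph{Gaussian process regression.}
Lemma~\ref{lem:gp} combines two known observations. The posterior variance controls the error for functions in $\mathcal H_K$ \citep[see][]{kanagawa}, and it is small wherever many design points lie nearby \citep{lederer}. We prove both in the form needed.

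\subsection{Why condition on a fraction of the weights?}
Conditioning on the largest $M+1$ weights would already fix the threshold. The remaining weights would then range over a growing interval, and we would have to quantify how well the prior fits a heavy tail there. Conditioning on every weight outside $A$ avoids this. However poor the fit to those weights may be, it enters both $\Lambda_b(x,y)$ and $\Lambda_b(y)$, and cancels up to the factor $\eta^N$. With $N\le2\eta S$, the loss in the exponent is at most $2\eta\log(1/\eta)$ per observation, which vanishes as $\eta\to0$. Points where $q_w$ is poorly approximated are also left out of $A$, so no smoothness is needed.

\subsection{Limitations and future work}
As in the original theorem, the sequences $T_S$ and $L_S$ are not explicit, the hyperparameters are fixed, and posterior means are computed exactly. Our proof bypasses, and does not reprove, the uniform convergence of $\hat m$ and the $L_1$ convergence of $\hat q_w$ that \citet{yao} obtain along the way. In both proofs the cutoff may stay below $w_0$, so neither measures the benefit of the Pareto tail. Doing so would require rates for both fits on growing intervals.

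\appendix
\section*{Appendix}
\section{Proofs}\label{app}

\paragraph{Overview.}
Lemma~\ref{lem:gp} treats the first term of \eqref{eq:split}, and Lemmas~\ref{lem:lower} and~\ref{lem:weak} treat the second. Lemma~\ref{lem:diag} then gives both theorems.

\paragraph{The bulk fit is well defined and continuous.}
Fix $b>0$. For $\nu\in[0,b]$ and $\sigma\le\overline\sigma$, the density $\phi_\xi$ gives $[0,b]$ mass at least $\Phi(b/(2\overline\sigma))-1/2>0$, where $\Phi$ is the standard normal distribution function. Hence $\phi^b_\xi\le C_b/\sigma$ for a constant $C_b$, and $f_G\le C_b\int\sigma^{-1}dG$. This envelope has all prior moments: by Jensen's inequality its $k$th moment is at most $C_b^k\int\sigma^{-k}dG_{0,b}$, and $\sigma^{-2}$ has a truncated gamma law. By dominated convergence, $f_G$ is almost surely continuous on $[0,b]$, and $\Lambda_b$ is finite and continuous. Both are positive. So $\qb$ is a continuous density on $[0,w_0]$.

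\subsection{Lemma \ref{lem:gp}}
\begin{proof}
Write $K_w=K(w,\cdot)$ and $u=m-m_0$, and let $\|\cdot\|$ be the norm of $\mathcal H_K$. For $a\in\R^S$ put
\[
Q_w(a)=\Bigl\|K_w-\sum_sa_sK_{w_s}\Bigr\|^2+\sigma_0^2|a|^2
=K(w,w)-2a^\top\mathbf k(w)+a^\top(\mathbf K+\sigma_0^2I)a .
\]
This quadratic is minimized by the vector $a(w)$ in \eqref{eq:gp}. By the reproducing property,
\[
\hat m(w)-m(w)=\Bigl\langle u,\ \sum_sa_s(w)K_{w_s}-K_w\Bigr\rangle+\sum_sa_s(w)\,\varepsilon_s .
\]
Given $w_{1:S}$, the residuals are independent and centered, with variances at most $v$. The Cauchy--Schwarz inequality therefore gives
\[
\E\bigl[(\hat m(w)-m(w))^2\mid w_{1:S}\bigr]\le C\min_aQ_w(a),
\qquad C=\|u\|^2+v/\sigma_0^2 .
\]

Fix $\eta>0$. Since $K$ is continuous, so is $w\mapsto K_w\in\mathcal H_K$. We can thus divide $[0,T]$ into finitely many intervals of positive length, within each of which $\|K_w-K_{w'}\|\le\eta$. By \ref{a:density}, the smallest number $n_S$ of weights in one of these intervals tends to infinity almost surely. Taking $a$ to average the weights in the interval containing $w$ shows that $\min_aQ_w(a)\le\eta^2+\sigma_0^2/n_S$ for all $w\le T$. Hence $\limsup_Sr_S(T)\le C\eta^2$ almost surely, and $\eta$ is arbitrary.
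\end{proof}

\subsection{Lemma \ref{lem:lower}}
\begin{proof}
\textbf{Step 1: the set $A$.}
Choose a finite mixture $g=\sum_{j\le J}c_j\phi_{\xi_j^*}$, with $c_j>0$, $\sum_j c_j=1$, and $\xi_j^*\in(0,\infty)\times(0,\overline\sigma)$, such that $\|g-q_w\|_1<\eta^2$. To obtain one, convolve $q_w$ with a narrow normal density and then discretize the mixing law. Both errors can be made small because translation is continuous in $L_1(\R)$.

Where $g<(1-\eta)q_w$ we have $q_w\le|g-q_w|/\eta$, so this set has $q_w$-mass less than $\eta$. We can therefore choose $R$, larger than all $J$ component means, so that
\[
A=\{w\in[0,R]:g(w)\ge(1-\eta)q_w(w)\}
\]
has mass at least $1-\eta$.

\textbf{Step 2: the first $J$ sticks.}
Represent $G\sim\Pi_b$ as in Fact~\ref{fact:stick}. Let $U$ be the event that $\xi_1,\dots,\xi_J\in(0,R)\times(0,\overline\sigma)$ and
\[
\sum_{j\le J}\beta_j<1-\eta,
\qquad
\sum_{j\le J}\beta_j\phi_{\xi_j}>(1-3\eta)\,g\quad\text{on }[0,R].
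\]
Since $[0,R]$ is compact, these conditions define an open set of values of $(\beta_j,\xi_j)_{j\le J}$. It contains $((1-2\eta)c_j,\xi_j^*)_{j\le J}$. So $U$ has a probability $\kappa>0$ under the base measure $G_{0,\infty}$, which conditions the mean only on $\nu\ge0$. For $b\ge R$ we have $G_{0,b}\ge G_{0,\infty}$ on $\{\nu\le R\}$, so $U$ has probability at least $\kappa$ for every such $b$.

Now $\phi^b_\xi\ge\phi_\xi$ on $[0,b]$, and $(1-3\eta)(1-\eta)\ge1-4\eta$. On $U$, therefore,
\[
f_G(x_i)\ge(1-4\eta)\,q_w(x_i),
\qquad
f_G(y_k)\ge\eta\,f_{G'}(y_k).
\]
Multiply these $n+N$ inequalities and integrate over $U$. Since $G'\sim\Pi_b$ is independent of $U$, we obtain $\Lambda_b(x,y)\ge\kappa\,\eta^N(1-4\eta)^n\Lambda_b(y)\prod_iq_w(x_i)$.
\end{proof}

\subsection{Lemma \ref{lem:weak}}
\begin{proof}
We may assume $|\psi|\le1$. Fix $t>0$, and choose $0<\eta<\min(t,1/4)$ so small that
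\[
\gamma:=\eta^{-2\eta}(1-4\eta)^{-2}<e^{t^2/4}.
\]
This is possible because $\gamma\to1$ as $\eta\to0$. Take $R$, $\kappa$, and $A$ from Lemma~\ref{lem:lower}.

\textbf{Step 1: conditioning.}
Let $x=(x_1,\dots,x_n)$ list the weights that fall in $A$, in sampling order. Let $\mathcal F$ be generated by the indices and values of all the other weights. Given $\mathcal F$, the $x_i$ are independent with density $q_w\one_A/\Pr(W\in A)$. The event
\[
E_S=\{n\ge(1-2\eta)S,\ \text{and more than $M$ weights exceed $R$}\}
\]
belongs to $\mathcal F$. Its probability tends to one by the law of large numbers, since $\Pr(W\in A)\ge1-\eta$, $\Pr(W>R)>0$, and $M/S\to0$.

On $E_S$ the largest $M+1$ weights exceed $R$ and so lie outside $A$. Thus $b=w_0>R$ is determined by $\mathcal F$. The bulk sample consists of $x$ and a list $y$ of $N\le2\eta S$ weights, also determined by $\mathcal F$. In the next two steps we condition on $\mathcal F$ and work on $E_S$, so that $b$, $y$, and $n\ge S/2$ are constants. We study the following function of $x$:
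\[
\Delta(x)=\frac1n\sum_{i=1}^n\psi(x_i)-\int\psi\,\qb\,dw .
\]

\textbf{Step 2: concentration under the model.}
Define an auxiliary law $\tilde P$ by drawing $G$ from the posterior $\Pi_b(\cdot\mid y)$, and then $x_1,\dots,x_n$ independently from $f_G$. Under $\tilde P$, the vector $x$ has density $\Lambda_b(x,y)/\Lambda_b(y)$. The law of $G$ given $x$ is $\Pi_b(\cdot\mid x,y)$, the posterior that defines $\qb$. Hence
\[
\Delta(x)=\tilde\E[D\mid x],
\qquad\text{where}\quad
D=\frac1n\sum_{i=1}^n\psi(x_i)-\int\psi f_G\,dw .
\]
Jensen's inequality, followed by Fact~\ref{fact:hoeffding} conditionally on $G$, gives $\tilde\E\,e^{\pm nt\Delta}\le\tilde\E\,e^{\pm ntD}\le e^{nt^2/2}$. By Markov's inequality,
\[
\tilde P(|\Delta|>t)\le2e^{-nt^2/2}\le2e^{-St^2/4}.
\]

\textbf{Step 3: return to the true law.}
By Lemma~\ref{lem:lower}, the true conditional density of $x$ satisfies
\[
\prod_{i=1}^n\frac{q_w(x_i)\one_A(x_i)}{\Pr(W\in A)}
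\le\frac{\Lambda_b(x,y)/\Lambda_b(y)}{\kappa\,\eta^N(1-4\eta)^n(1-\eta)^n}
\le\frac{\gamma^S}{\kappa}\,\frac{\Lambda_b(x,y)}{\Lambda_b(y)} .
\]
Integrating over $\{|\Delta|>t\}$ shows that, on $E_S$,
\[
\Pr(|\Delta|>t\mid\mathcal F)\le\frac2\kappa\bigl(\gamma e^{-t^2/4}\bigr)^S\longrightarrow0 .
\]
So $|\Delta|\le t$ with probability tending to one.

Finally, by the law of large numbers, $n^{-1}\sum_i\psi(x_i)\to\E[\psi(W)\mid W\in A]$ almost surely. This limit is within $2\eta<2t$ of $\int\psi\,q_w\,dw$. Hence $\Pr\bigl(|\int\psi\,(\qb-q_w)\,dw|>4t\bigr)\to0$, and $t$ is arbitrary.
\end{proof}

\subsection{Lemma \ref{lem:diag}}
\begin{proof}
Put $e(S,j,L)=\E\min\{1,|\Quad_L[F_S;[0,j]]-\ell_j|\}$. Trapezoidal sums of a Riemann integrable function converge to its integral. Bounded convergence and the hypotheses thus give $\lim_S\limsup_Le(S,j,L)=0$ for each $j$. Choose $S_1<S_2<\cdots$ so that for every $S\ge S_j$ some integer $L\ge S$ has $e(S,j,L)<1/j$. For $S_j\le S<S_{j+1}$, let $T_S=j$ and let $L_S$ be such an $L$. Then
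\[
\E\min\bigl\{1,|\Quad_{L_S}[F_S;[0,T_S]]-\ell|\bigr\}\le1/j+|\ell_j-\ell|\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:main}}
\begin{proof}
Fix $T<\infty$. By \ref{a:mean}, $m$ is continuous, so $\psi(w)=w\,m(w)\one\{w\le T\}$ is bounded. Lemma~\ref{lem:weak} gives $\int_0^Tw\,m\,\qb\,dw\pto\mu_T$. Since $\qb$ is a probability density determined by $w_{1:S}$, Tonelli's theorem and Lemma~\ref{lem:gp} give
\[
\E\Bigl[\int_0^Tw\,|\hat m-m|\,\qb\,dw\Bigm|w_{1:S}\Bigr]\le T\sqrt{r_S(T)}\longrightarrow0\quad\text{almost surely}.
\]
By the conditional Markov inequality and bounded convergence, the integral on the left tends to zero in probability. Thus $\int_0^Tw\,\hat m\,\qb\,dw\pto\mu_T$.

We have $\Pr(w_0>T)\to1$, because $\Pr(W>T)>0$ and $M/S\to0$. When $w_0>T$, the integrand $F_S=w\,\hat m\,\hat q_w$ equals $(1-\pi)\,w\,\hat m\,\qb$ on $[0,T]$ and is continuous there. As $\pi\to0$, it follows that $\int_0^TF_S\pto\mu_T$. Since $\mu_T\to\mu$ by \eqref{eq:muT}, Lemma~\ref{lem:diag} completes the proof.
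\end{proof}

\subsection{Theorem \ref{thm:general}}
\begin{proof}
The first claim follows from \eqref{eq:muT} and Lemma~\ref{lem:diag}, because
\[
\Bigl|\int_0^Tw\,\hat m\,\hat q_w\,dw-\mu_T\Bigr|
\le T\int_0^T|\hat m-m|\,q_w\,dw+T\sup_{[0,T]}|\hat m|\int_0^T|\hat q_w-q_w|\,dw\pto0 .
\]
For the second, let $Z_p$ and $Z_q$ be the normalizing constants. The arguments on a fixed interval do not use normalization, and they also apply with $\hat m$ and $m$ replaced by $1$. Under either set of assumptions, the integral of $F_S=(w\,\hat m\,\hat q_w,\ w\,\hat q_w)$ over $[0,T]$ therefore converges in probability to
\[
\frac{Z_p}{Z_q}\Bigl(\E_p\bigl[h(\theta)\one\{W\le T\}\bigr],\ \E_p\bigl[\one\{W\le T\}\bigr]\Bigr).
\]
This tends to $(Z_p/Z_q)(\mu,1)$ as $T\to\infty$. Apply Lemma~\ref{lem:diag} with $k=2$ and take the ratio of the two coordinates.
\end{proof}

\end{document}
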